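# Unbiased MCMC from uncoupled runs of geometrically ergodic chains with Hölder kernels

Claude

*Autonomous unpublished manuscript*

Wang [1] estimates $g(\mathbb E_\pi f)$ without bias by feeding the coupled chains of Jacob, O'Leary and Atchadé [2] into the multilevel scheme of Blanchet and Glynn [3]. We show that the coupling can be dispensed with.

Consider a geometrically ergodic chain on $\mathbb R^d$ whose moves have a Hölder continuous density, with rejections allowed. Under mild moment conditions, we construct an exactly unbiased estimator of $\mathbb E_\pi f$, with finite variance and finite expected cost, **from the states of ordinary independent runs alone**. The only knowledge of the chain it needs is a lower bound on the Hölder exponent. It consists of the usual MCMC average plus a correction that costs fewer than two simulated states in expectation (Theorem 1). Estimators of $g(\mathbb E_\pi f)$ follow for locally smooth $g$.

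The Hölder condition is sharp for estimators based on independent runs. For transition densities on a cube with values in $[1/2,3/2]$ and modulus of continuity $\omega$, such an estimator exists **if and only if** $\omega(\delta)=O(\delta^s)$ for some $s>0$ (Theorem 2).

## Estimator

We begin with earlier work. To our knowledge, existing unbiased estimators with finite variance and finite expected cost for chains without atoms all need more than the sampler's output. Glynn and Rhee [4] use a contractive coupling or an explicit minorization. The estimators in [1, 2] use chains that meet exactly, and Papp and Power [5] bound their efficiency under contractivity. McLeish [6] telescopes plain ergodic averages, but these converge too slowly to control variance and cost together; see [7, Section 2.1].

Several of our ingredients are known. The random choice of one term of a series is from [6, 8], and the odd–even difference is from [3]. Averaging signed weights over mesh cells is used in particle transport, where it introduces a bias unless transition densities are used [9]. Propagating what a projection leaves behind is the idea of Mori–Zwanzig memory corrections [10]. Our contribution is to show that a fixed number of such projections is accurate enough for exact debiasing, and to identify when this is possible.

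Write $|\cdot|$ for the maximum norm, $\|\lambda\|$ for the total mass of $|\lambda|$, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\lambda f=\int f\,d\lambda$. A *run* is a Markov chain $(X_t)_{t\ge0}$ with initial law $\nu$ and kernel

$$P(x,dy)=\kappa(x,y)\,dy+r(x)\,\delta_x(dy).$$

Let $\nu_t=\nu P^t$. Fix integers $B\ge3$, $m\ge1$ and $k\ge3$. If $\nu_tf\to\pi f$, the average $\bar f=m^{-1}\sum_{t=B}^{B+m-1}f(X_t)$ satisfies

$$\pi f-\mathbb E\bar f=\sum_{t\ge B}w_tD_t,\qquad D_t=\nu_{t+1}f-\nu_tf,\qquad w_t=\min\Big\{1,\frac{t-B+1}{m}\Big\}.\tag{1}$$

It therefore suffices to estimate the $D_t$. For $t\ge3$ and $\ell\ge0$, put

$$u=\lfloor t/3\rfloor,\qquad R=R_t=t^{k\lceil\log t\rceil},\qquad n_\ell=n_{t,\ell}=R^{2d+8}\,2^\ell,\qquad h_\ell=1/\lceil 2^{\ell/(4d)}\rceil .$$

**Units.** A *unit* consists of a uniform sign $\sigma\in\{-1,1\}$ and two runs $X,X'$, all independent. Let $Y_i=X_{i+1}$ if $\sigma=1$ and $Y_i=X_i$ otherwise, and set

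$$W=2\big(f(Y_t)-f(X'_t)\big),\qquad\text{so that}\qquad\mathbb E(\sigma W)=D_t.$$

Let $\tau_0=u$, and let $\tau_j=\min\{i>\tau_{j-1}:Y_i\ne Y_{i-1}\}$ be the subsequent move times. For $0\le j\le k+1$, define

$$U_j=\begin{cases}(\tau_j,Y_{\tau_j})&\text{if }\tau_j\le2u\text{ and }Y_{\tau_0},\dots,Y_{\tau_j}\in[-R,R)^d,\\ \dagger&\text{otherwise,}\end{cases}$$

and let $F=W\,I(|W|\le R,\ U_{k+1}\ne\dagger)$. Simulating a unit takes at most $2t+3\le3t$ states.

**Sweeps.** Divide $[-R,R)^d$ into cubes of side $h_\ell$. The *cells* of level $\ell$ are $\{\dagger\}$ and the sets $\{i\}\times\text{cube}$ with $u\le i\le2u$.

Take $n=n_\ell$ independent units. Regard $\sigma,W,F$ as vectors in $\mathbb R^n$, with inner product $\langle v,v'\rangle=n^{-1}\sum_iv_iv'_i$. Group the units by the cell containing $U_j$, and let $\hat E_j$ replace each entry of a vector by its group average. With $\hat Q_j=I-\hat E_j$, define

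$$T_\ell=\langle\sigma,W\rangle-\langle\hat Q_k\cdots\hat Q_1\sigma,\ F\rangle .$$

The subtracted term carries nearly all the noise of $\langle\sigma,W\rangle$. Its mean is nevertheless tiny, because each centering, followed by a move of the chain, gains a positive power of $h_\ell$.

**Levels.** Let $\Delta_{t,0}=T_0$. For $\ell\ge1$, let $T^O_{\ell-1}$ and $T^E_{\ell-1}$ be the statistics of level $\ell-1$ computed from the odd and the even units among the $n_\ell$ used for $T_\ell$, and put

$$\Delta_{t,\ell}=T_\ell-\tfrac12\big(T^O_{\ell-1}+T^E_{\ell-1}\big).$$

Independently of $\bar f$, select at most one pair $(t,\ell)$ with $t\ge B$ and $\ell\ge0$, using the probabilities

$$p_{t,\ell}=\frac1{t^3(\ell+1)^2\,n_{t,\ell}},$$

whose sum is less than one. Let $\Xi=w_t\Delta_{t,\ell}/p_{t,\ell}$ if $(t,\ell)$ is selected, and $\Xi=0$ if no pair is. The estimator is

$$\hat H=\bar f+\Xi .$$

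We assume that the following hold for some $A\ge2$, $t_*\ge1$, $\beta\ge0$ and $\zeta,s\in(0,1]$.

- **Assumption 1:** There is a probability measure $\pi$ without atoms such that, for all $t,j\ge0$,
$$\int\nu_t(dx)\,\|P^j(x,\cdot)-\pi\|\le Ae^{-j/t_*}.$$
- **Assumption 2:** For all $t\ge0$, $\ \mathbb E|f(X_t)|^{2+\zeta}\le A$ and $\mathbb E|X_t|^{\zeta}\le A$.
- **Assumption 3:** For all $x$ and all $|z|\le1$,
$$\int\Big(|\kappa(x+z,y)-\kappa(x,y)|+|\kappa(x,y+z)-\kappa(x,y)|\Big)dy\le A(1+|x|)^\beta|z|^s .$$

Assumptions 1 and 2 hold for a $V$-uniformly ergodic chain with atomless $\pi$ when $\nu V<\infty$ and $|f(x)|^{2+\zeta}+|x|^\zeta=O(V(x))$. Neither reversibility nor continuity of $f$ is required.

Assumption 3 holds with $s=1$ for the random walk Metropolis and Metropolis-adjusted Langevin algorithms with nondegenerate Gaussian proposals, provided the log target is $C^2$ on $\mathbb R^d$ with derivatives of polynomial growth. Indeed, $\log\kappa$ is then locally Lipschitz with gradient bounded by a polynomial in $|x|+|y|$, and $\kappa$ is at most the proposal density.

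### Theorem 1:

Suppose **Assumptions 1** to **3** hold and $k\ge3d/s$. Then, for every $B\ge3$ and $m\ge1$:

**(a)** $\mathbb E\hat H=\pi f$, and $\mathbb E|\hat H|^{2+\delta}<\infty$ for some $\delta>0$.

**(b)** The expected number of simulated states is less than $B+m+2$.

**(c)** There is a constant $C_1$, depending only on $\zeta$ and $\beta$, such that

$$\operatorname{Var}(\hat H)\le\operatorname{Var}(\bar f)+B^{-k}$$

whenever $B\ge C_1t_*k^2\log^2(t_*k)$ and $k\log^2B\ge C_1\log A$.

***Proof:***

Let $q=2+\zeta/2$ and $\Lambda=2^kAt$. The constants $C\ge1$ and $c\in(0,1]$ depend only on $\zeta,\beta$ and may change from line to line. Call $t$ *large* if

$$R\ge\Lambda^{C_0}\qquad\text{and}\qquad t\ge C_0\,t_*k\log R,$$

where $C_0=C_0(\zeta,\beta)\ge1$ is fixed in Step 6. All but finitely many $t$ are large. Under the conditions in (c), with $C_1$ big enough, every $t\ge B$ is large.

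We deduce the theorem from two estimates, which are proved afterwards:

$$\lim_{\ell\to\infty}\mathbb ET_\ell=D_t,\tag{2}$$

$$\sqrt{n_\ell}\,\|\Delta_{t,\ell}\|_q\le\Theta_t\,2^{-c\ell/k},\qquad\Theta_t=\begin{cases}CR^{-c}&\text{if $t$ is large,}\\(\Lambda R)^{Ck}&\text{otherwise.}\end{cases}\tag{3}$$

For $0\le\delta\le\zeta/2$, estimate (3) gives

$$\mathbb E|\Xi|^{2+\delta}\le\sum_{t\ge B}t^{3+3\delta}R_t^{(d+4)\delta}\,\Theta_t^{2+\delta}\ \sum_{\ell\ge0}(\ell+1)^{2+2\delta}2^{\ell(\delta/2-2c/k)} .$$

Since $d+4\le2k$ and $R_t$ grows faster than any power of $t$, this is finite for $\delta=\min\{\zeta/2,c/(2k)\}$. We may therefore apply Fubini's theorem. By (2) and telescoping,

$$\mathbb E\,\Xi=\sum_{t\ge B}w_t\sum_{\ell\ge0}\mathbb E\Delta_{t,\ell}=\sum_{t\ge B}w_tD_t .$$

Assumptions 1 and 2 imply $\nu_tf\to\pi f$ and $\|\bar f\|_{2+\zeta}<\infty$, so (1) gives (a).

The expected number of states used by $\Xi$ is at most

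$$\sum_{t,\ell}3t\,n_{t,\ell}\,p_{t,\ell}\le3\sum_{t\ge3}t^{-2}\sum_{\ell\ge0}(\ell+1)^{-2}<2,$$

which gives (b). Under the conditions in (c), taking $\delta=0$ above gives

$$\mathbb E\,\Xi^2\le Ck^3\sum_{t\ge B}t^{3-2ck\log t}\le B^{-k}$$

if $C_1$ is big enough. As $\Xi$ is independent of $\bar f$, (c) follows.

It remains to prove (2) and (3). Fix $t$ and $\ell$. On the probability space of one unit, let $E_j$ be conditional expectation given the cell of $U_j$. Define

$$a_0=\sigma,\quad a_j=a_{j-1}-E_ja_{j-1},\qquad b_{k+1}=F,\quad b_j=b_{j+1}-E_jb_{j+1}\qquad(1\le j\le k).$$

Then $E_ja_j=E_jb_j=0$, $|a_j|\le2^k$ and $|b_j|\le2^kR$. Put

$$\psi_\ell=\sigma W-a_kF+\sum_{j=1}^ka_j(b_{j+1}-b_j).$$

**Step 1: $T_\ell$ is close to the sample mean of $\psi_\ell$.** Evaluate these variables on the $n$ units, and write $|v|_n^2=\langle v,v\rangle$. The maps $\hat E_j$ and $\hat Q_j$ are orthogonal projections. The vector $a_{j-1}-a_j$ lies in the range of $\hat E_j$, so $\hat Q_ja_{j-1}=a_j-\hat E_ja_j$. By induction,

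$$\hat Q_k\cdots\hat Q_1\sigma=a_k-\sum_{j=1}^k\hat Q_k\cdots\hat Q_{j+1}\hat E_ja_j .$$

Let $\hat b_{j+1}=\hat Q_{j+1}\cdots\hat Q_kF$. The same induction in the opposite order gives $|\hat b_{j+1}-b_{j+1}|_n\le\sum_{i>j}|\hat E_ib_i|_n$. Since $b_{j+1}-b_j$ lies in the range of $\hat E_j$,

$$\langle\hat E_ja_j,\hat b_{j+1}\rangle=\langle a_j,b_{j+1}-b_j\rangle+\langle\hat E_ja_j,\hat E_jb_j\rangle+\langle\hat E_ja_j,\hat b_{j+1}-b_{j+1}\rangle .$$

Consequently

$$T_\ell=\langle\psi_\ell,1\rangle+\mathcal R_\ell,\qquad|\mathcal R_\ell|\le\Big(\sum_j|\hat E_ja_j|_n\Big)\Big(\sum_j|\hat E_jb_j|_n\Big).$$

Suppose $|v|\le1$ and $E_jv=0$. Then $n|\hat E_jv|_n^2=\sum_GS_G^2/|G|$, where $G$ ranges over the nonempty groups and $S_G=\sum_{i\in G}v_i$. Given the cells of the $n$ copies of $U_j$, the $v_i$ are independent and centered. The Marcinkiewicz–Zygmund inequality thus gives $\|S_G^2/|G|\|_3\le C$.

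If $M$ is the number of cells, Hölder's inequality now yields $\|\mathcal R_\ell\|_3\le Ck^24^kRM/n$. From $R\ge t^{2k}$ we get

$$k^24^k\le R,\qquad M\le2t(4R)^d2^{\ell/4}\le R^{d+1}2^{\ell/4}.$$

Hence

$$\sqrt{n_\ell}\,\|\mathcal R_\ell\|_3\le CR^{-1}2^{-\ell/4}.\tag{4}$$

**Step 2: regularity of the moves.** By the strong Markov property, the sequence $\sigma,U_0,\dots,U_{k+1},F$ is a Markov chain. The kernel $K$ from $U_j$ to $U_{j+1}$ fixes $\dagger$. From $(i,x)$ it has density $r(x)^{i'-i-1}\kappa(x,y)$ at $(i',y)$, for $i<i'\le2u$ and $y\in[-R,R)^d$, and it sends the remaining mass to $\dagger$.

Let $L=A(1+R)^\beta$ and $\eta=2^dt^2Lh_\ell^s$. Since $k\ge3d/s$,

$$\eta\le(\Lambda R)^C2^{-3\ell/(4k)}.\tag{5}$$

If $x,x'$ lie in one cube, Assumption 3 bounds both $\int|\kappa(x,y)-\kappa(x',y)|dy$ and $|r(x)-r(x')|$ by $Lh_\ell^s$. So, for $z,z'$ in one cell,

$$\|K(z,\cdot)-K(z',\cdot)\|\le2\sum_{i=1}^uiLh_\ell^s\le\eta.\tag{6}$$

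Also, the $L^1$ distance between the density of $K((i,x),\cdot)$ and its cellwise average is at most

$$u\,h_\ell^{-d}\int_{|z|\le h_\ell}\int|\kappa(x,y+z)-\kappa(x,y)|\,dy\,dz\le\eta/2.\tag{7}$$

**Step 3: the mean of $\psi_\ell$.** As $b_{j+1}-b_j$ is a function of the cell of $U_j$, we have $\mathbb E\psi_\ell=D_t-\mathbb E(a_kF)$. Define signed measures $\lambda_j=\mathbb E[a_jI(U_j\in\cdot)]$. By Assumption 1,

$$\|\lambda_0\|\le\tfrac12\|\nu_{u+1}-\nu_u\|\le Ae^{-u/t_*}.$$

The Markov property gives $\mathbb E[a_{j-1}I(U_j\in\cdot)]=\lambda_{j-1}K$, and therefore $\|\lambda_j\|\le2\|\lambda_{j-1}K\|$. For $j\ge1$, the measure $\lambda_j$ gives mass zero to every cell, so (6) implies $\|\lambda_jK\|\le\eta\|\lambda_j\|$. Using (5),

$$|\mathbb E\psi_\ell-D_t|\le R\|\lambda_kK\|\le R(2\eta)^k\|\lambda_0\|\le(\Lambda R)^{Ck}e^{-t/(3t_*)}2^{-3\ell/4}.\tag{8}$$

Together with (4), this proves (2).

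**Step 4: $\psi_\ell$ stabilizes as $\ell$ grows.** Let $E_j^\infty=\mathbb E(\cdot\mid U_j)$. Suppose $|v|\le1$ and $v$ is a function either of $(\sigma,U_0,\dots,U_{j-1})$ or of $(U_{j+1},\dots,U_{k+1},F)$. We claim that

$$\|E_jv-E_j^\infty v\|_1\le\eta.\tag{9}$$

In the second case, (6) shows that $E_j^\infty v$ oscillates by at most $\eta$ on each cell.

In the first case, the two conditional expectations agree on $\{U_j=\dagger\}$. Away from $\dagger$, let $\rho$ be the density of $U_j$, and let $\phi$ be the density of $\mathbb E[vI(U_j\in\cdot)]$. Then $|\phi|\le\rho$. Both are mixtures of the densities of $K(z,\cdot)$, with signed mixing measures of norm at most one. With bars denoting cellwise averages and $0/0=0$, (7) gives

$$\|E_jv-E_j^\infty v\|_1=\int\Big|\phi-\rho\,\frac{\bar\phi}{\bar\rho}\Big|\le\int|\phi-\bar\phi|+\int|\rho-\bar\rho|\le\eta .$$

This proves (9).

Define $a_j^\infty,b_j^\infty,\psi_\infty$ with $E_j^\infty$ in place of $E_j$. These do not depend on $\ell$. We have

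$$a_j-a_j^\infty=(I-E_j)(a_{j-1}-a_{j-1}^\infty)-(E_j-E_j^\infty)a_{j-1}^\infty,$$

so (9) gives $\|a_j-a_j^\infty\|_1\le4^k\eta$. In the same way, $\|b_j-b_j^\infty\|_1\le4^kR\eta$. Thus $\psi_\ell-\psi_\infty$ is at most $\Lambda^CR\eta$ in $L^1$ and at most $\Lambda^CR$ in $L^\infty$. Interpolating and using $q\le3$,

$$\|\psi_\ell-\psi_\infty\|_q\le(\Lambda R)^C2^{-\ell/(4k)}.\tag{10}$$

**Step 5: $\psi_\ell$ is small for late $t$.** We show that

$$t\ge t_*k\log R\quad\Longrightarrow\quad\|\psi_\ell\|_q\le\Lambda^CR^{-c}\ \text{ for all }\ell.\tag{11}$$

In this step, *small* means bounded by $\Lambda^CR^{-c}$. Let $u'=\lfloor u/(k+1)\rfloor\ge t/(6k)-1$. For $j\ge u'$, the bound in Assumption 1 is at most $eAR^{-1/6}$, which is small. We treat in turn the three terms of

$$\psi_\ell=\sigma(W-F)+(\sigma-a_k)F+\sum_ja_j(b_{j+1}-b_j).$$

*First term.* If $F\ne W$, then $|W|>R$, or $|Y_i|\ge R$ for some $u\le i\le2u$, or $\tau_{k+1}>2u$. The first two events have small probability by Assumption 2. On the third, $Y$ stays put throughout one of $k+1$ fixed blocks of $u'$ steps. This has small probability, because $\pi$ has no atoms and so $P^{u'}(x,\{x\})\le\|P^{u'}(x,\cdot)-\pi\|$. Since $\|W\|_{2+\zeta}\le4A$, Hölder's inequality shows that $\|W-F\|_q$ is small.

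*Second term.* The Markov property gives $\|E_j\sigma\|_1\le\|\lambda_0\|$. As $|E_j\sigma|\le1$, the norm $\|E_j\sigma\|_{q'}$ is small, where $1/q'=1/q-1/(2+\zeta)$. The recursion

$$\sigma-a_j=(I-E_j)(\sigma-a_{j-1})+E_j\sigma$$

gives $\|\sigma-a_k\|_{q'}\le2^k\max_j\|E_j\sigma\|_{q'}$. Hence $\|(\sigma-a_k)F\|_q$ is small.

*Third term.* Let $\mathcal G$ be generated by $\sigma,Y_0,\dots,Y_{2u}$. Every $U_j$ is $\mathcal G$-measurable, and

$$\mathbb E(W\mid\mathcal G)=2\big(P^{t-2u}f(Y_{2u})-\nu_tf\big).$$

Assumptions 1 and 2 imply $\pi f^2\le A$. For any probability measure $\lambda$, the Cauchy–Schwarz inequality gives

$$|\lambda f-\pi f|\le\|\lambda-\pi\|^{1/2}(\lambda f^2+\pi f^2)^{1/2}.\tag{12}$$

So $\mathbb E(W\mid\mathcal G)$ is small in $L^1$. By interpolation with $L^{2+\zeta}$, it is small in $L^q$. Therefore $\|E_jF\|_q\le\|\mathbb E(W\mid\mathcal G)\|_q+\|W-F\|_q$ is small. The recursion

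$$F-b_j=(I-E_j)(F-b_{j+1})+E_jF$$

shows that every $\|F-b_j\|_q$ is small, and hence so is every $\|b_{j+1}-b_j\|_q$. As $|a_j|\le2^k$, this proves (11).

**Step 6: proof of (3).** Put $\psi_{-1}=0$ and $\varphi_\ell=\psi_\ell-\psi_{\ell-1}$. The sample means of $\psi_{\ell-1}$ over the odd and the even units average to its mean over all units. Thus $\Delta_{t,\ell}$ equals $\langle\varphi_\ell,1\rangle$ plus remainders bounded by (4).

By (12), $|D_t|\le CAe^{-t/(2t_*)}$. This and (8) bound $\mathbb E\varphi_\ell$. The Marcinkiewicz–Zygmund inequality then gives

$$\sqrt{n_\ell}\,\|\Delta_{t,\ell}\|_q\le C\|\varphi_\ell\|_q+\Big((\Lambda R)^{Ck}e^{-t/(3t_*)}+CR^{-1}\Big)2^{-\ell/4}.\tag{13}$$

We have $\|\varphi_\ell\|_q\le(\Lambda R)^C2^{-\ell/(4k)}$, by (10) for $\ell\ge1$ and directly for $\ell=0$. This proves (3) when $t$ is not large.

When $t$ is large, (11) also gives $\|\varphi_\ell\|_q\le2\Lambda^CR^{-c}$. Take a weighted geometric mean of the two bounds, with a sufficiently small weight, depending only on $\zeta,\beta$, on the first. With new constants,

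$$\|\varphi_\ell\|_q\le\Lambda^CR^{-2c}2^{-c\ell/k}.$$

No constant so far depends on $C_0$. Choose $C_0$ so that, for large $t$,

$$\Lambda^C\le R^c\qquad\text{and}\qquad(\Lambda R)^{Ck}e^{-t/(3t_*)}\le R^{2Ck-C_0k/3}\le R^{-1}.$$

Then (13) gives (3). $\square$

We can now return to the problem of [1]. A truncation also removes its conditions on the global domain and growth of $g$.

### Corollary:

Let $f$ be vector valued, and suppose the hypotheses of Theorem 1 hold for each coordinate. Let $g$ be a measurable real function that is defined, and has a Hölder continuous gradient, in some neighborhood of $\mu=\pi f$. Then independent runs yield an unbiased estimator of $g(\mu)$ with finite variance and finite expected cost.

***Proof:***

Theorem 1, applied to each coordinate, supplies i.i.d. vectors $H_i$ with mean $\mu$, finite expected cost and $2+\delta$ moments. Take $\alpha\in(0,\delta/2]$ no larger than the Hölder exponent of $Dg$. Let $g_j=\max\{-j,\min\{g,j\}\}$ on the domain of $g$, and $g_j=0$ elsewhere. Let $\bar H,\bar H^O,\bar H^E$ be the averages of all, the odd and the even terms of $H_1,\dots,H_{2^j}$. Put

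$$\Delta'_j=g_j(\bar H)-\tfrac12\big(g_{j-1}(\bar H^O)+g_{j-1}(\bar H^E)\big),\qquad\hat Z=\Delta'_J/p_J,$$

where $J\ge1$ is independent of the $H_i$ and $p_j=\mathbb P(J=j)\propto j^{-2}2^{-j}$. The expected cost is finite.

For large $j$, if both half averages lie in a fixed small ball around $\mu$, then $|\Delta'_j|=O(|\bar H^O-\bar H^E|^{1+\alpha})$ by the mean value theorem, as in [1, 3]. The opposite event has probability $O(2^{-(1+\alpha)j})$, and always $|\Delta'_j|\le2j$. Hence $\mathbb E(\Delta'_j)^2=O(j^22^{-(1+\alpha)j})$, and $\mathbb E\hat Z^2<\infty$. Since $g_0=0$, telescoping and the same tail bound give $\mathbb E\hat Z=\lim_j\mathbb Eg_j(\bar H)=g(\mu)$. $\square$

We turn to the necessity of Hölder continuity. Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, vanishing only at $0$. Let $\mathcal K_\omega$ be the set of transition densities $p$ on $[0,1]^d$ such that

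$$\tfrac12\le p\le\tfrac32,\qquad|p(z)-p(z')|\le\omega(|z-z'|)\quad\text{for }z,z'\in[0,1]^{2d}.$$

It is complete in the uniform metric. Every such chain converges to its stationary law $\pi_p$ at the known rate $2^{-t}$. Let $\nu$ be uniform, and let $f$ be Lipschitz and nonconstant.

A *procedure* repeatedly takes one of three actions: start a new run, extend an existing run by one step, or stop and return a number $Z$. Its actions and output are measurable functions of an independent random seed and the states seen so far. Let $N$ be the number of states it draws. It is *unbiased on* $\mathcal K_\omega$ if, for every $p\in\mathcal K_\omega$, it stops almost surely and $\mathbb E_pZ=\pi_pf$.

### Theorem 2:

**(a)** If $\omega(\delta)=O(\delta^s)$ as $\delta\to0$ for some $s>0$, then some procedure is unbiased on $\mathcal K_\omega$ and satisfies $\sup_p\mathbb E_p(Z^2+N)<\infty$.

**(b)** Otherwise, every procedure that is unbiased on $\mathcal K_\omega$ has $\mathbb E_p(Z^2+N)=\infty$ for all $p$ in a dense $G_\delta$ subset of $\mathcal K_\omega$.

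***Proof:***

For (a), set $\kappa(x,y)=p(\bar x,y)I(y\in[0,1]^d)$, where $\bar x$ is the coordinatewise projection of $x$ onto the cube. Assumptions 1 to 3 hold with constants independent of $p$. The bounds in the proof of Theorem 1 depend on the chain only through these constants.

For (b), we perturb the kernel by bumps with random signs, a standard device in nonparametric lower bounds [11]. Here the signs are chained together so that the perturbation is invisible during the first $k$ steps of each run.

The function $p\mapsto\mathbb E_p(Z^2+N)$ is the supremum over $n$ of the continuous functions $\mathbb E_p[\min\{Z^2+N,n\}I(N\le n)]$, so it is lower semicontinuous. By Baire's theorem, it suffices to derive a contradiction from

$$\mathbb E_p(Z^2+N)\le V\quad\text{for all $p$ in a nonempty open set }\mathcal O\subset\mathcal K_\omega .$$

**Step 1: a base kernel.** Extend a member of $\mathcal O$ evenly and $2$-periodically in every coordinate, and convolve it with a narrow product of even mollifiers. This preserves its bounds, modulus and row integrals. Mix the result with the constant density $1$, giving the latter a small weight $\vartheta>0$. We obtain a Lipschitz $p_0\in\mathcal O$ with modulus $(1-\vartheta)\omega$ and $|p_0-1|\le(1-\vartheta)/2$.

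Write $P_0,\pi_0,\mathbb E_0$ for the objects associated with $p_0$. Put

$$\Phi=\sum_{t\ge0}(P_0^tf-\pi_0f),\qquad\Gamma(x,y)=\Phi(y)-P_0\Phi(x).$$

Then $\Phi-P_0\Phi=f-\pi_0f$, so $\Phi$ is Lipschitz and nonconstant. For all $x$,

$$\int p_0\Gamma\,dy=0,\qquad\int p_0\Gamma\,\Phi(y)\,dy\ge v_0:=\tfrac12\operatorname{Var}_\nu\Phi>0.\tag{14}$$

**Step 2: hidden labels.** Fix an arbitrary integer $k\ge1$. Below, $M\to\infty$, and implied constants may depend on anything except $M$. Set

$$\gamma=M^{-1/12},\qquad\epsilon=\gamma^{1/(k+1)},\qquad n=\lfloor M^{1/3}\rfloor .$$

Since $\omega$ satisfies no Hölder bound, we can restrict $M$ to a sequence of integers along which $\epsilon/\omega(1/M)\to0$.

Choose a $1$-periodic Lipschitz function $\chi_0$ with values in $[-1,1]$ and $\chi_0(0)=\int_0^1\chi_0=0$, such that $|\chi_0|=1$ outside a set of measure $1/(4k)$ per period. Let $\chi(x)=\chi_0(Mx_1)$. For *labels* $v,v'\in\{-1,1\}^k$, define

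$$\tilde p(x,v;y,v')=p_0(x,y)\Big\{1+\epsilon v'_1\chi(y)+\epsilon\chi(x)\chi(y)\sum_{i<k}v_iv'_{i+1}+\epsilon v_k\chi(x)\Gamma(x,y)\Big\}.$$

For large $M$ this lies in $[1/4,2]$. It is a transition density with respect to Lebesgue measure times the uniform law on labels. Started from that product measure, it defines the *labelled chain*.

Next, cut the cube into $M$ equal slabs along the first coordinate. Give each slab an independent uniform label, and let $\xi(x)$ be the label of the slab containing $x$. Put

$$\hat p_\xi(x,y)=\tilde p(x,\xi(x);y,\xi(y)),\qquad p_\xi(x,y)=\hat p_\xi(x,y)+1-\int\hat p_\xi(x,y')\,dy'.$$

The function $\chi$ has integral zero on each slab and $p_0$ is Lipschitz, so $p_\xi=\hat p_\xi+O(1/M)$.

Since $\chi$ vanishes on the boundaries between slabs, $p_\xi-p_0$ has uniform norm $O(\epsilon)$ and Lipschitz constant $O(\epsilon M)$. By concavity and monotonicity of $\omega$, its modulus at $\delta$ is

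$$O\big(\epsilon\min\{1,M\delta\}\big)=O\big(\epsilon/\omega(1/M)\big)\,\omega(\delta).$$

Thus, for large $M$, every $p_\xi$ lies in $\mathcal O$.

**Step 3: comparison with the labelled chain.** Consider the record consisting of the seed and the first $\min\{N,n\}$ states. Denote its law by $\mathbb P_0$ under $p_0$, by $\bar{\mathbb P}$ under $p_\xi$ averaged over $\xi$, and by $\tilde{\mathbb P}$ when the runs come from the labelled chain with labels concealed.

Suppose the recorded states lie in distinct slabs, so that their labels under $\xi$ are independent. Then the $\xi$-average of the product of $\hat p_\xi$ over the recorded transitions is exactly the density of $\tilde{\mathbb P}$. Replacing $\hat p_\xi$ by $p_\xi$ changes this product by a factor $1+O(n/M)$. Under $\tilde{\mathbb P}$, two states share a slab with probability at most $n^2/M$. Hence

$$\|\bar{\mathbb P}-\tilde{\mathbb P}\|=O(M^{-1/3}).\tag{15}$$

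The same bound holds for the record of a single run of $n$ states. All these chains converge at rate $(3/4)^t$ or faster. If $\tilde\pi$ is the stationary law of the visible state in the labelled chain, it follows that

$$\mathbb E_\xi\,\pi_{p_\xi}f=\tilde\pi f+O(M^{-1/3}).\tag{16}$$

**Step 4: the visible process.** In one labelled run, let $\bar v_{t,i}$ be the conditional mean of the $i$th coordinate of the label at time $t$, given $X_0,\dots,X_t$. The conditional density of $X_{t+1}$ is

$$p_0(X_t,y)\big(1+\rho_t\Gamma(X_t,y)\big),\qquad\rho_t=\epsilon\,\bar v_{t,k}\,\chi(X_t).$$

Write $L_{t+1}=1+\rho_t\Gamma(X_t,X_{t+1})=1+O(\epsilon)$. We have $\bar v_{0,i}=0$, and Bayes' formula gives

$$\bar v_{t+1,1}=\frac{\epsilon\chi(X_{t+1})}{L_{t+1}},\qquad\bar v_{t+1,i+1}=\frac{\epsilon\,\bar v_{t,i}\,\chi(X_t)\chi(X_{t+1})}{L_{t+1}}.$$

Therefore

$$\rho_t=0\quad(t<k),\qquad\rho_t=\gamma\prod_{j=t-k+1}^t\frac{\chi(X_j)^2}{L_j}\quad(t\ge k).$$

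For large $M$ we have $0\le\rho_t\le2\gamma$. For $t\ge k$, all $k$ numerators equal one with probability at least $1/2$, so $\tilde{\mathbb E}\rho_t\ge\gamma/4$. By (14),

$$\tilde{\mathbb E}\,\Phi(X_{t+1})-\tilde{\mathbb E}\,P_0\Phi(X_t)\ge v_0\gamma/4 .$$

Letting $t\to\infty$ gives

$$\tilde\pi f-\pi_0f\ge v_0\gamma/4.\tag{17}$$

On the other hand, at most $N\,I(N>k)$ transitions start from a time $t\ge k$ within their run. Apply the chain rule for relative entropy, (14), and the inequality $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. This gives

$$\operatorname{KL}(\mathbb P_0\,\|\,\tilde{\mathbb P})\le4\gamma^2\|\Gamma\|_\infty^2\,\mathbb E_0[N\,I(N>k)].\tag{18}$$

**Step 5: contradiction.** The variable $Z_n=Z\,I(N\le n)$ is a function of the record. For $p\in\mathcal O$, the Cauchy–Schwarz and Markov inequalities give $|\mathbb E_pZ_n-\pi_pf|\le V/\sqrt n$. By (16) and (17),

$$\bar{\mathbb E}Z_n-\mathbb E_0Z_n\ge v_0\gamma/4-O(M^{-1/6}).$$

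Let $d_H$ be the $L^2$ distance between square roots of densities. By Cauchy–Schwarz, the left side is at most $2\sqrt V\,d_H(\bar{\mathbb P},\mathbb P_0)$. The square of $d_H$ is bounded both by the norm $\|\cdot\|$ of the difference and by relative entropy. So (15) and (18) give

$$v_0\gamma/4\le4\gamma\sqrt V\,\|\Gamma\|_\infty\sqrt{\mathbb E_0[N\,I(N>k)]}+O(M^{-1/6}).$$

Divide by $\gamma=M^{-1/12}$ and let $M\to\infty$. We obtain

$$\mathbb E_0[N\,I(N>k)]\ge\frac{v_0^2}{256\,V\|\Gamma\|_\infty^2}\qquad\text{for every }k.$$

The right side does not depend on $k$, which contradicts $\mathbb E_0N<\infty$. $\square$

### Complexity and choice of parameters

Under the hypotheses of Theorem 1, removing the bias has no asymptotic cost in efficiency. Take $B=\lceil\sqrt m\,\rceil$, and suppose $m\operatorname{Var}(\bar f)$ tends to the usual MCMC asymptotic variance $\sigma_f^2$. Since $k\ge3$, parts (b) and (c) give

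$$\mathbb E(\text{cost})\times\operatorname{Var}(\hat H)\longrightarrow\sigma_f^2\qquad(m\to\infty).$$

This is the limit attained with couplings in [2, 7].

Although the method uses a mesh, its expected overhead is not exponential in the dimension. For fixed $\zeta,\beta$ and $k=\lceil\max\{3d/s,\log A\}\rceil$, a burn-in of order $t_*k^2\log^2(t_*k)$ makes the added variance at most $B^{-k}$. Each sweep takes time linear in the number of units. Knowledge of $A$ and $t_*$ matters only for this tuning: unbiasedness and finite variance hold for every $B\ge3$ and $k\ge3d/s$.

These guarantees concern expectations. The correction is computed very rarely and is very expensive when it is, and for a short burn-in our variance bound is enormous. We do not claim that the method competes in practice with a good coupling. Kernels with singular parts other than rejection, such as random-scan Gibbs samplers, are not covered. Theorem 2 applies to procedures that see only independent runs.

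## References

[1] T. Wang. Temp. Working note, November 2021. Developed in T. Wang and G. Wang, Unbiased multilevel Monte Carlo methods for intractable distributions: MLMC meets MCMC, arXiv:2204.04808.

[2] P. E. Jacob, J. O'Leary, and Y. F. Atchadé. Unbiased Markov chain Monte Carlo methods with couplings. *Journal of the Royal Statistical Society: Series B*, 82(3):543–600, 2020.

[3] J. H. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, pages 3656–3667, 2015.

[4] P. W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability*, 51A:377–389, 2014.

[5] T. P. Papp and S. Power. Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272, 2026.

[6] D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17(4):301–315, 2011.

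[7] Y. F. Atchadé and P. E. Jacob. Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851, 2024.

[8] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

[9] H. Belanger, D. Mancusi, and A. Zoia. Exact weight cancellation in Monte Carlo eigenvalue transport problems. arXiv:2103.13891, 2021.

[10] C. Lorpaiboon, S. C. Guo, J. Strahan, J. Weare, and A. R. Dinner. Accurate estimates of dynamical statistics using memory. arXiv:2311.07881, 2023.

[11] Y. Ritov and P. J. Bickel. Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18(2):925–938, 1990.
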